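# A Short Proof of the Strong Equivalence Theorem for Answer Set Programming with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar, Fandinno, Schaub and Wanko showed that two logic programs with constraints are strongly equivalent exactly when their translations are equivalent in the logic of Here-and-There with constraints. Contexts are here arbitrary theories of that logic, whose language must be able to say that a variable is defined. We give a one-paragraph proof, without the usual case analysis of a countermodel. We also prove directly that the translation preserves answer sets. For this we keep the original assumptions: the external theory is compositional and has an absolute complement, external atoms are closed under complement, and founded atoms occur only in rule heads. One least-model argument replaces four auxiliary translations and a splitting theorem.

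## 1 Introduction

Hybrid solvers for Answer Set Programming (ASP) let rules mention constraints over numeric or other variables. As in plain ASP, two groups of rules with the same answer sets may behave differently once further rules are added. Safe replacement requires *strong equivalence* (Lifschitz et al. 2001), that is, agreement in every context. Cabalar et al. (2025) characterized this relation for programs with constraints, using a translation into the logic of Here-and-There with constraints ($\mathrm{HT}_c$; Cabalar et al. 2016). Their translation also underlies later work on difference constraints (Cabalar et al. 2026).

For illustration, take the following rules, and suppose that `x` receives a value only if some rule derives one:

```
&sum{x} = 1 :- a.
&sum{x} = 1 :- not a.
```

They have the same answer set as the fact `&sum{x} = 1`. Yet an $\mathrm{HT}_c$-context that derives $a$ from $x=1$ tells the two programs apart. Our proof generalizes this observation: to test whether a formula follows from a theory, we let everything else depend on that formula.

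Our contribution is a simpler proof of the main result of Cabalar et al. (2025, Theorem 5), which we state in Section 5. Their development has two ingredients, and we reprove both from the definitions. Section 3 characterizes strong equivalence of $\mathrm{HT}_c$-theories over signatures with definedness atoms. It carries one evidently stable model along a chain of four theories. Section 4 states that the translation preserves answer sets, under the assumptions listed there. The original proof takes thirteen lemmas; ours, given in the appendix, compares both semantics with the least model of one positive program.

## 2 Here-and-There with Constraints

A *signature* $\langle\mathcal X,\mathcal D,\mathcal C\rangle$ consists of variables, a non-empty domain, and constraint atoms. A *valuation* $v$ is a partial function from $\mathcal X$ to $\mathcal D$, defined on $\mathit{dom}(v)$. We write $v\subseteq v'$ if $v'$ extends $v$, and $v|_V$ for the restriction of $v$ to $V$.

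Every $c\in\mathcal C$ has a *denotation* $[\![c]\!]$, a set of valuations closed under extension. The atom $x:\mathcal D'$ denotes the valuations giving $x$ a value in $\mathcal D'\subseteq\mathcal D$, and $\mathit{def}(x)$ stands for $x:\mathcal D$.

Formulas are built from $\bot$ and constraint atoms with $\wedge$, $\vee$ and $\to$, and $\neg\varphi$ abbreviates $\varphi\to\bot$. A *theory* is a possibly infinite set of formulas. An *interpretation* is a pair $\langle h,t\rangle$ of valuations with $h\subseteq t$. It never satisfies $\bot$, treats $\wedge$ and $\vee$ as usual, and obeys the following clauses:

- $\langle h,t\rangle\models c$ iff $h\in[\![c]\!]$;
- $\langle h,t\rangle\models\varphi\to\psi$ iff, for both $w\in\{h,t\}$, $\langle w,t\rangle\models\varphi$ implies $\langle w,t\rangle\models\psi$.

Induction on formulas gives *persistence*: whatever $\langle h,t\rangle$ satisfies, $\langle t,t\rangle$ satisfies too. Consequently, $\langle h,t\rangle\models\neg\varphi$ iff $\langle t,t\rangle\not\models\varphi$. Theories with the same models are *equivalent*, written $\Gamma\equiv\Gamma'$.

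**Definition 1 (Stable model).** A valuation $t$ is a *stable model* of $\Gamma$ if $\langle t,t\rangle\models\Gamma$ and every model $\langle h,t\rangle$ of $\Gamma$ has $h=t$. One then also calls $\langle t,t\rangle$ an *equilibrium model*.

If all atoms are read as propositions, interpretations become pairs $\langle H,X\rangle$ of sets of atoms with $H\subseteq X$. Definition 1 then yields the stable models of propositional equilibrium logic (Pearce 1997), which we call *regular stable models*.

## 3 Strong Equivalence in $\mathrm{HT}_c$

**Definition 2 (Strong equivalence; Cabalar et al. 2025).** Theories $\Gamma$ and $\Gamma'$ are *strongly equivalent* if, for every theory $\Delta$, the stable models of $\Gamma\cup\Delta$ and $\Gamma'\cup\Delta$ coincide.

One direction of the characterization is routine.

**Theorem 1.** Equivalent theories are strongly equivalent.

*Proof.* If $\Gamma\equiv\Gamma'$, then $\Gamma\cup\Delta\equiv\Gamma'\cup\Delta$, and the models of a theory determine its stable models. ∎

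For the converse we need definedness atoms, as do Cabalar et al. (2025, Theorem 2).

**Theorem 2.** Suppose that $\mathcal C$ contains $\mathit{def}(x)$ for every $x\in\mathcal X$. Then strongly equivalent theories $\Gamma$ and $\Gamma'$ are equivalent.

*Proof.* Let $\langle h,t\rangle\models\Gamma$ and $\varphi\in\Gamma'$. By symmetry, it suffices to show that $\langle h,t\rangle\models\varphi$. Put
$$
\Delta=\{\mathit{def}(x)\mid x\in\mathit{dom}(t)\},\qquad
\Delta_\varphi=\{\varphi\to d\mid d\in\Delta\}.
$$
The four theories
$$
\Gamma\cup\Delta,\qquad \Gamma'\cup\Delta,\qquad \Gamma'\cup\Delta_\varphi,\qquad \Gamma\cup\Delta_\varphi \tag{1}
$$
have the same stable models. The outer steps hold by strong equivalence, and the middle two theories are equivalent because $\varphi\in\Gamma'$. Now $t$ is a stable model of the first: $\langle t,t\rangle$ satisfies it, by persistence, and no $\langle v,t\rangle$ with $v\subsetneq t$ satisfies $\Delta$. So $t$ is a stable model of all four, and in particular $\langle t,t\rangle\models\varphi$. Suppose that $\langle h,t\rangle\not\models\varphi$. Then $h\ne t$. Moreover $\langle h,t\rangle\models\Delta_\varphi$, since the antecedents fail at $h$ and the consequents hold at $t$. This contradicts the stability of $t$ for the last theory. ∎

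The standard argument is due to Lifschitz et al. (2001). It was streamlined by Turner (2003), transferred to $\mathrm{HT}_c$ by Cabalar et al. (2025), and extended to higher-order programs by Charalambidis et al. (2026). It takes a model $\langle h,t\rangle$ of $\Gamma$ that falsifies $\Gamma'$ and distinguishes whether $\langle t,t\rangle$ satisfies $\Gamma'$. If not, it uses the context $\Delta$ above. If so, it builds a context from the facts of $h$ and implications between all pairs in $t\setminus h$, and then examines the valuations between $h$ and $t$.

Contexts in which a formula implies a totality condition are not our invention either. As we recall them, the proofs of Lifschitz et al. (2007) and Harrison et al. (2017) use such contexts within a two-case argument, with excluded-middle axioms as consequents. Ferraris et al. (2011) and Bartholomew and Lee (2019) use a similar implication with choice formulas, starting from the stronger hypothesis that replacement is allowed inside formulas. These are the closest precedents known to us.

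What we add is the chain (1). It removes the case distinction, and minimality has to be verified only for a theory that contains $\Delta$ as facts. Unlike the standard argument, ours does not show in passing that facts and implications between atoms suffice as contexts. That refinement is not part of the theorem.

## 4 Programs with Constraints as $\mathrm{HT}_c$-Theories

This section recalls the programs of Cabalar et al. (2023, 2025), their answer sets, and their translation. The conditions stated here remain in force for the rest of the paper.

### 4.1 External theories and answer sets

An *external theory* $\mathfrak T$ has a set $\mathcal T$ of *theory atoms*, a set $\mathcal X_{\mathfrak T}$ of variables, and a non-empty domain $\mathcal D_{\mathfrak T}$. An *assignment* is a total function $\mathcal X_{\mathfrak T}\to\mathcal D_{\mathfrak T}$. Each $s\in\mathcal T$ comes with a set $\mathit{vars}(s)\subseteq\mathcal X_{\mathfrak T}$ and a set $[\![s]\!]_{\mathfrak T}$ of assignments, membership in which depends only on the values on $\mathit{vars}(s)$. Following Cabalar et al. (2025, Section 4.3), we require two properties.

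- The theory has an *absolute complement*: an involution $s\mapsto\widehat s$ on $\mathcal T$ such that $\mathit{vars}(\widehat s)=\mathit{vars}(s)$ and $[\![\widehat s]\!]_{\mathfrak T}$ consists of the assignments outside $[\![s]\!]_{\mathfrak T}$.
- The theory is *compositional*: a set $S\subseteq\mathcal T$ is *satisfiable* iff $[\![S]\!]_{\mathfrak T}=\bigcap_{s\in S}[\![s]\!]_{\mathfrak T}$ is non-empty.

We fix a set $\mathcal E\subseteq\mathcal T$ of *external* atoms that is closed under complement. The atoms in $\mathcal F=\mathcal T\setminus\mathcal E$ are *founded*. We also fix a set $\mathcal A$ of *regular* atoms, disjoint from $\mathcal T$ and $\mathcal X_{\mathfrak T}$. We put $\mathit{vars}(a)=\{a\}$ for $a\in\mathcal A$ and extend $\mathit{vars}$ to sets of atoms by union.

A *$\mathcal T$-program* is a set of rules $r$ of the form
$$
b_0\leftarrow b_1,\dots,b_n,\neg b_{n+1},\dots,\neg b_m,
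$$
read as implications, with $b_0\in\mathcal A\cup\mathcal T\cup\{\bot\}$ and $b_1,\dots,b_m\in\mathcal A\cup\mathcal E$. Thus bodies contain no founded atoms. We write $\mathit{head}(r)=b_0$, $B^+(r)=\{b_1,\dots,b_n\}$ and $B^-(r)=\{b_{n+1},\dots,b_m\}$.

**Definition 3 (Answer set; Cabalar et al. 2025).** A set $X\subseteq\mathcal A\cup\mathcal T$ is a *$\langle\mathfrak T,\mathcal E\rangle$-stable model* of $P$ if $X\cap\mathcal T$ is satisfiable and $X$ is a regular stable model of
$$
P_{\mathcal E}=P\cup\{s\vee\widehat s\mid s\in\mathcal E\}.
$$
The *answer sets* of $P$ are the pairs $(X\cap\mathcal A,\ w|_{\mathit{vars}(X\cap\mathcal T)})$, where $X$ is such a model and $w\in[\![X\cap\mathcal T]\!]_{\mathfrak T}$.

### 4.2 The translation

Take any signature with $\mathcal A\cup\mathcal X_{\mathfrak T}\subseteq\mathcal X$ and $\mathcal D_{\mathfrak T}\cup\{\mathbf t\}\subseteq\mathcal D$ that contains the constraint atoms used below. Each $b\in\mathcal A\cup\mathcal T$ is translated into a constraint atom $\tau(b)$ with denotation
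$$
\begin{aligned}
{[\![\tau(a)]\!]}&=\{v\mid v(a)=\mathbf t\} &&(a\in\mathcal A),\\
{[\![\tau(s)]\!]}&=\{v\mid v|_{\mathit{vars}(s)}=w|_{\mathit{vars}(s)}\text{ for some }w\in[\![s]\!]_{\mathfrak T}\} &&(s\in\mathcal T).
\end{aligned}
$$

The second line is equation (9) of Cabalar et al. (2021). The 2025 paper prints $\mathcal X_{\mathfrak T}$ in place of $\mathit{vars}(s)$. Read literally, this conflicts with its requirement that an atom depend only on its own variables, so we use the earlier form. The proof of the main result, Theorem 4, works under either reading.

Let $\tau(P)$ result from replacing every atom $b$ in $P$ by $\tau(b)$. The theory $\tau(P,\mathfrak T,\mathcal E)$ consists of $\tau(P)$ and the axioms
$$
\mathit{def}(a)\to\tau(a)\quad(a\in\mathcal A),\qquad\qquad
\mathit{def}(x)\to x:\mathcal D_{\mathfrak T}\quad(x\in\mathcal X_{\mathfrak T}), \tag{2}
$$
$$
\mathit{def}(x)\quad(x\in\mathit{vars}(\mathcal E)). \tag{3}
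$$

**Theorem 3 (Cabalar et al. 2025, Theorem 4).** Let $\mathfrak T$, $\mathcal E$ and the $\mathcal T$-program $P$ be as in Section 4.1. Then
$$
(Y,v)\ \longmapsto\ v\cup\{a\mapsto\mathbf t\mid a\in Y\}
$$
is a bijection from the answer sets of $P$ onto the stable models of $\tau(P,\mathfrak T,\mathcal E)$.

The proof is in the appendix. A valuation $t$ decides all external atoms and negative literals, and so turns $P$ into a positive program. Both semantics then say the same thing: the least model of this program is true in $t$, and its variables are exactly those that $t$ defines.

## 5 Strong Equivalence of $\mathcal T$-programs

**Definition 4 (Cabalar et al. 2025).** Two $\mathcal T$-programs $P$ and $Q$ are *strongly equivalent* with respect to $\mathfrak T$ and $\mathcal E$ if their translations $\tau(P,\mathfrak T,\mathcal E)$ and $\tau(Q,\mathfrak T,\mathcal E)$ are so in the sense of Definition 2.

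Theorem 3 shows that this notion licenses the replacement of rules.

**Corollary 1.** If $P$ and $Q$ are strongly equivalent with respect to $\mathfrak T$ and $\mathcal E$, then for every $\mathcal T$-program $R$ the answer sets of $P\cup R$ and $Q\cup R$ coincide.

*Proof.* We have $\tau(P\cup R,\mathfrak T,\mathcal E)=\tau(P,\mathfrak T,\mathcal E)\cup\tau(R)$, and likewise for $Q$. Take $\tau(R)$ as the context and apply Theorem 3. ∎

**Theorem 4 (Main Result; Cabalar et al. 2025, Theorem 5).** Suppose that the signature contains $\mathit{def}(x)$ for every variable $x$. Then $\mathcal T$-programs $P$ and $Q$ are strongly equivalent with respect to $\mathfrak T$ and $\mathcal E$ iff
$$
\tau(P,\mathfrak T,\mathcal E)\equiv\tau(Q,\mathfrak T,\mathcal E).
$$

*Proof.* Apply Theorems 1 and 2 to the two translations. ∎

No finiteness assumption on the programs, the variables or the domain is needed.

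Let us return to the introductory example. Write $s$ for the atom `&sum{x} = 1`, and let $P=\{s\leftarrow a,\ s\leftarrow\neg a\}$, $Q=\{s\leftarrow\}$ and $\mathcal E=\emptyset$. For $t=\{a\mapsto\mathbf t,\ x\mapsto1\}$, the interpretation $\langle\emptyset,t\rangle$ satisfies the translation of $P$ but not $\tau(s)$. So the programs are not strongly equivalent. The proof of Theorem 2 supplies the separating context
$$
\{\tau(s)\to\mathit{def}(a),\ \ \tau(s)\to\mathit{def}(x)\}.
$$

The example also shows that Definition 4 must allow contexts other than $\mathcal T$-programs for Theorem 4 to hold. For any $\mathcal T$-program $R$, every propositional model $\langle H,X\rangle$ of $Q\cup R$ satisfies $P\cup R$. If $\langle H,X\rangle$ satisfies only $P\cup R$, then $s\in X\setminus H$ and $a\in X\setminus H$. Since $s$ occurs in no body, $\langle H\cup\{s\},X\rangle$ then satisfies $Q\cup R$, and $H\cup\{s\}\neq X$. Hence $P\cup R$ and $Q\cup R$ have the same regular stable models and the same answer sets, and the converse of Corollary 1 fails.

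## 6 Conclusion

We have reproved the $\mathrm{HT}_c$-characterization of strong equivalence and the correctness of the underlying translation, under the assumptions of Cabalar et al. (2025). The first proof needs only persistence, modus ponens, and facts that make a given valuation minimal. The second rests on the observation that a valuation may satisfy founded atoms that were never derived, but these atoms cannot trigger any rule.

## References

Bartholomew, M. and Lee, J. 2019. First-order stable model semantics with intensional functions. *Artificial Intelligence* 273. arXiv:2307.10225.

Cabalar, P., Fandinno, J., Rühling, N., Schaub, T., Schellhorn, S. and Wanko, P. 2026. Bound-founded semantics for answer set programming with difference constraints: Preliminary report. arXiv:2607.21201.

Cabalar, P., Fandinno, J., Schaub, T. and Wanko, P. 2021. Towards a semantics for hybrid ASP systems. arXiv:2108.03061.

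Cabalar, P., Fandinno, J., Schaub, T. and Wanko, P. 2023. On the semantics of hybrid ASP systems based on clingo. *Algorithms* 16(4).

Cabalar, P., Fandinno, J., Schaub, T. and Wanko, P. 2025. Strong equivalence in answer set programming with constraints. arXiv:2502.04302.

Cabalar, P., Kaminski, R., Ostrowski, M. and Schaub, T. 2016. An ASP semantics for default reasoning with constraints. In *Proc. IJCAI*.

Charalambidis, A., Chatziagapis, G., Kostopoulos, B. and Rondogiannis, P. 2026. Equilibrium semantics and strong equivalence for higher-order logic programs. arXiv:2606.02387.

Ferraris, P., Lee, J. and Lifschitz, V. 2011. Stable models and circumscription. *Artificial Intelligence* 175.

Gebser, M., Ostrowski, M. and Schaub, T. 2009. Constraint answer set solving. In *Proc. ICLP*.

Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *Proc. ICLP/SLP*.

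Harrison, A., Lifschitz, V., Pearce, D. and Valverde, A. 2017. Infinitary equilibrium logic and strongly equivalent logic programs. *Artificial Intelligence* 246.

Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2, 526–541.

Lifschitz, V., Pearce, D. and Valverde, A. 2007. A characterization of strong equivalence for logic programs with variables. In *Proc. LPNMR*.

Pearce, D. 1997. A new logical characterisation of stable models and answer sets. In *Non-Monotonic Extensions of Logic Programming*.

Turner, H. 2003. Strong equivalence made easy: Nested expressions and weight constraints. *Theory and Practice of Logic Programming* 3. arXiv:cs/0312029.

## Appendix: Proof of Theorem 3

The argument borrows the reduct of Gelfond and Lifschitz (1988). Evaluating the constraints under a fixed assignment first is familiar from Gebser et al. (2009). No result of either paper is assumed.

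**Unfolding the definitions.** Let $\mathit{At}(v)=\{b\in\mathcal A\cup\mathcal T\mid v\in[\![\tau(b)]\!]\}$. The atom $\tau(b)$ depends only on the variables of $b$ and needs all of them defined. Hence, for $h\subseteq t$,
$$
\mathit{At}(h)=\{b\in\mathit{At}(t)\mid \mathit{vars}(b)\subseteq\mathit{dom}(h)\}. \tag{4}
$$
By the clauses for $\to$ and $\neg$, a propositional interpretation $\langle H,X\rangle$ satisfies a rule $r$ iff, for both $Z\in\{H,X\}$,
$$
B^+(r)\subseteq Z\ \text{ and }\ B^-(r)\cap X=\emptyset\quad\text{imply}\quad \mathit{head}(r)\in Z. \tag{5}
$$
Here $\bot$ belongs to no set of atoms. With $H=\mathit{At}(h)$ and $X=\mathit{At}(t)$, the same condition says that $\langle h,t\rangle$ satisfies the translation of $r$.

Say that $X$ *generates* $t$ if $X\subseteq\mathit{At}(t)$ and $\mathit{vars}(X)=\mathit{dom}(t)$. The map in the theorem is injective, and its image consists of the valuations generated by regular stable models of $P_{\mathcal E}$. Indeed, the image of an answer set obtained from $X$ is generated by $X$. Conversely, if $X$ generates $t$, then $t|_{\mathit{vars}(X\cap\mathcal T)}$ extends to an assignment $w$, and any such $w$ lies in $[\![X\cap\mathcal T]\!]_{\mathfrak T}$. So we must show:

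> $t$ is generated by a regular stable model of $P_{\mathcal E}$ iff $t$ is a stable model of $\Gamma=\tau(P,\mathfrak T,\mathcal E)$.

Either side implies that $\langle t,t\rangle$ satisfies (2) and (3). For the left side, (2) holds because every defined variable occurs in a true atom. Axioms (3) hold because the generating set contains $s$ or $\widehat s$ for each $s\in\mathcal E$.

We therefore fix a valuation $t$ with this property and put $M=\mathit{At}(t)$. As the complement is absolute, $M$ contains exactly one of $s$ and $\widehat s$ for each $s\in\mathcal E$.

**Saturated sets.** Call $Z\subseteq M$ *saturated* if it contains $M\cap\mathcal E$, and contains $\mathit{head}(r)$ for every $r\in P$ with $B^+(r)\subseteq Z$ and $B^-(r)\cap M=\emptyset$. The intersection of a non-empty family of saturated sets is saturated. So if there is a saturated set, there is a least one. We need three observations.

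**(a)** *For $h\subseteq t$, we have $\langle h,t\rangle\models\Gamma$ iff $\mathit{At}(h)$ and $M$ are saturated.*

Axioms (2) are inherited from $t$. Since $\mathit{vars}(\mathcal E)=\mathit{vars}(M\cap\mathcal E)$, equation (4) shows that axioms (3) hold iff $M\cap\mathcal E\subseteq\mathit{At}(h)$. The rules are covered by (5).

**(b)** *Let $X\subseteq M$ and $M\setminus X\subseteq\mathcal F$. Then $X$ is a regular stable model of $P_{\mathcal E}$ iff it is the least saturated set.*

A subset of $M$ meets every pair $\{s,\widehat s\}\subseteq\mathcal E$ iff it contains $M\cap\mathcal E$. Also $B^-(r)\cap X=B^-(r)\cap M$, as bodies contain no founded atoms. So, by (5), an interpretation $\langle H,X\rangle$ satisfies $P_{\mathcal E}$ iff $H$ and $X$ are saturated.

**(c)** *Let $X$ be saturated and $h=t|_{\mathit{vars}(X)}$. Then $\mathit{At}(h)\setminus X\subseteq\mathcal F$, and $\mathit{At}(h)$ is saturated.*

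By (4), $X\subseteq\mathit{At}(h)\subseteq M$. A regular atom of $\mathit{At}(h)$ lies in $\mathit{vars}(X)$, hence in $X$. An external one lies in $M\cap\mathcal E\subseteq X$. Thus $\mathit{At}(h)$ adds only founded atoms to $X$, and these trigger no rule.

**Left to right.** Let $X$ be a regular stable model of $P_{\mathcal E}$ that generates $t$. It contains $M\cap\mathcal E$ because it satisfies the disjunctions. It contains $M\cap\mathcal A$ because $\mathit{vars}(X)=\mathit{dom}(t)$. By (b), it is the least saturated set. Since $t|_{\mathit{vars}(X)}=t$, the set $M$ is saturated by (c), so $\langle t,t\rangle\models\Gamma$ by (a). If $\langle h,t\rangle\models\Gamma$, then $\mathit{At}(h)$ is saturated by (a) and so contains $X$. Hence $\mathit{dom}(t)=\mathit{vars}(X)\subseteq\mathit{dom}(h)$, that is, $h=t$.

**Right to left.** Let $t$ be a stable model of $\Gamma$. By (a), $M$ is saturated, so there is a least saturated set $X$. Put $h=t|_{\mathit{vars}(X)}$. By (c) and (a), $\langle h,t\rangle\models\Gamma$, whence $h=t$. Thus $X$ generates $t$, and (c) gives $M\setminus X\subseteq\mathcal F$. By (b), $X$ is a regular stable model of $P_{\mathcal E}$. ∎
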